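# A short proof of almost linear time differentially private release of synthetic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Upadhyay and Zou showed that a weighted graph with $m$ edges can be released under $(\varepsilon,\delta)$-differential privacy in $\widetilde O(m)$ time and $O(m)$ space. The output has $m$ edges and approximates the cuts and the spectrum with an error independent of $\delta$. Their proof rests on log-concave polynomials, a modified log-Sobolev inequality and the Bilu–Linial lemma. We prove their theorem using only the Laplace mechanism, order statistics and one application of Markov's inequality. The proof also gives $\delta=0$, worst-case time $O(m\log n)$, and a better dependence on the failure probability. Separately, we prove their sampling lemma by a direct coupling.

## 1. Introduction

Suppose that a messaging service wants to publish how often each pair of its users communicates. The graph has many vertices, few edges per vertex and very large weights. Adding noise to every pair protects the users, but it takes quadratic time and produces a dense graph.

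Liu, Upadhyay and Zou [LUZ24b] solved this problem in almost linear time. They choose an edge set by running a basis-exchange walk and then perturb its weights. The analysis has three substantial parts:

1. Rapid mixing is deduced from the log-concavity of matroid generating polynomials [AOV18] and a modified log-Sobolev inequality [CGM19].
2. Privacy and cut accuracy are proved for the stationary distribution and transferred to the walk through total variation distance.
3. Spectral accuracy is referred to [LUZ24a], which bounds the degrees of the sampled graph by a random graph comparison and applies a lemma of Bilu and Linial [BL06].

The same paper gives a simpler filtering algorithm, but its error grows with $\log(1/\delta)$, so it does not recover the theorem. This leads to the following question:

> Can the full guarantee of the basis-exchange algorithm be obtained directly from the Laplace mechanism?

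We show that it can. All of the accuracy analysis follows from one lemma, proved in Appendix B.

**Lemma 1.** *Let $N=\binom n2$, let $w\in\mathbb R^N_{\ge0}$ have support $E$, and let $|E|\le k\le N$. Add independent $\mathrm{Lap}(1/\varepsilon)$ noise to every coordinate. Keep the $k$ largest coordinates, lower them by $2\ln n/\varepsilon$ and clip them at zero. Set all other coordinates to zero, and call the result $\widehat w$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\sum_{e\in F}|w_e-\widehat w_e|\le\frac4\varepsilon\Big(|F\cap E|\ln n+\ln\frac2\beta\Big)\qquad\text{for all }F\subseteq[N].$$

The right side counts only the true edges in $F$. Three choices of $F$ give the three guarantees:

1. **Linear queries.** Take all pairs.
2. **Cut approximation.** Take the pairs crossing the cut.
3. **Spectral approximation.** Take the pairs containing one vertex.

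### 1.1. Problem definition

Let $n\ge2$ and identify the pairs of vertices with $[N]$. A graph $G$ is a vector $w\in\mathbb R^N_{\ge0}$, given as the list of its nonzero entries. Its edge set is $E=\{e:w_e>0\}$, and $m=|E|$. We write $d_{\max}$ for the largest number of edges at a vertex. Asymptotic bounds assume $m\ge1$.

Two graphs are *neighboring* if they differ in one coordinate, by at most $1$. Their edge sets may differ.

**Definition 2** (Differential privacy [DMNS06]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(G)\in B]\le \exp(\varepsilon)\Pr[\mathcal A(G')\in B]+\delta$$
for all neighboring $G,G'$ and all events $B$. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Utility metrics.** The error on linear queries is $\mathrm{Eval}(G,\widehat G)=\max_{q\in[0,1]^N}|q^\top(w-\widehat w)|$. For disjoint vertex sets $S,T$, the cut value $\Phi_G(S,T)$ is the total weight between them. The spectral error is $\|L_G-L_{\widehat G}\|_2$, where $L_G$ is the symmetric matrix with $z^\top L_Gz=\sum_{\{u,v\}}w_{uv}(z_u-z_v)^2$.

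**Model of computation.** The analysis in [LUZ24b] computes with real numbers and draws exact Laplace variables, and so does ours. A real occupies one cell. Arithmetic, comparisons, $\exp$, $\ln$ and a uniform draw from $(0,1)$ take unit time.

### 1.2. Overview of our results

Our goal is the following statement.

**Theorem 3** ([LUZ24b, Theorem 9]). *Let $\varepsilon>0$, $\delta,\beta\in(0,1)$ and $\gamma=2\beta+\delta/(1+\exp(\varepsilon))$. Some $(\varepsilon,\delta)$-DP algorithm uses $O(m\log(n/\delta)\log n)$ time and $O(m)$ space, and returns a graph $\widehat G$ with exactly $m$ edges. With probability at least $1-\gamma$ it satisfies $\mathrm{Eval}(G,\widehat G)=O(m\log(n/\beta)/\varepsilon)$. Moreover,*

$$\|L_G-L_{\widehat G}\|_2=O\Big(\frac{d_{\max}\log n}{\varepsilon}+\frac{\log(1/\beta)\log^2n}{n\varepsilon^2}\Big).\tag{1}$$

As in [LUZ24b, Section 3], the number $m$ is public here, and an output edge may have weight zero. Remark 5 removes both conventions.

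The bound (1) is stated there without a probability of its own. It comes from the high probability analysis of [LUZ24a], and we prove it with probability $1-n^{-c}$ for every constant $c$. One could instead ask for (1) with probability $1-\gamma$. Appendix E shows that this reading is false for very small $\gamma$, and that our algorithm satisfies it whenever the algorithm of [LUZ24b] does.

**Table 1.** Comparison of guarantees. Errors are in units of $1/\varepsilon$, and spectral errors hold with high probability.

| Method | Privacy | Linear queries | Spectral error | Run-time |
|---|---|---|---|---|
| Exchange walk [LUZ24b] | $(\varepsilon,\delta)$ | $O(m\log\frac n\beta)$ | as in (1) | $O(m\log\frac n\delta\log n)$ |
| Filter [LUZ24b] | $(\varepsilon,\delta)$ | $O(m\log\frac n\delta)$ | $O(d_{\max}\log\frac n\delta)$ | $O(m)$ |
| Theorem 4 | $(\varepsilon,0)$ | $O(m\log n+\log\frac1\beta)$ | $O(d_{\max}\log n)$ | $O(m\log n)$ |

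**Sampling from the exponential mechanism.** Our proof of Theorem 3 uses no Markov chain. The sampler of [LUZ24b, Lemma 1] is useful in its own right, so we also give it an elementary proof (Theorem 6). The two proofs are independent.

## 2. Technical Overview

**(1) Selecting and shrinking.** Each operation in Lemma 1 has been used before.

Cormode et al. [CPST12] threshold a noisy histogram and simulate its empty cells without visiting them. Their time and sparsity bounds hold in expectation. Keeping a fixed number of the largest noisy entries appears in Nguyen et al. [NIR15] for unweighted graphs and in Balcer and Vadhan [BV19] for histograms. The latter is the closest earlier algorithm, and it also handles the empty cells through order statistics. Kerschbaum et al. [KLW25] obtain almost linear time on a word RAM by a padding argument. These last two papers treat integer counts, measure size by the total count, and bound the error entry by entry.

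Lowering and clipping is the soft thresholding of Donoho and Johnstone [DJ94]. Liu and Meng [LM26, eq. (3.2)], following [EKK+26], use it to release heavy edges. Their threshold depends on $\beta$ and is large enough for a union bound over all pairs. Used here, it would give spectral error $O(d_{\max}\log(n/\beta)/\varepsilon)$, which is weaker than (1) for small $\beta$.

Our contribution is the analysis of the two operations together, at a threshold independent of $\beta$ and $\delta$. With selection alone, the false edges are heavy, and one must count how many meet at each vertex. After shrinking, their *total* weight is $O(1/\varepsilon)$ with an exponential tail, so their locations are irrelevant. The same total bounds the weight discarded by selection, because the $k$ heaviest pairs weigh at least as much as $E$.

**(2) Coupling the exchange walk.** We let two copies of the walk read their new elements from one random sequence, as in min-wise sampling [Bro97]. This always enlarges their intersection, whatever the weights are.

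Contracting couplings for equal weights appear in [CS24, Det25]. Couplings for other chains with the same weighted stationary distribution appear in [GR09, HJJ20]. The order of our mixing bound is known from the theory of log-concave polynomials [ALO+21], so our contribution here is only the short proof.

## 3. Private spectral and cut approximation

### 3.1. $O(m\log n)$ time algorithm using the Laplace mechanism

Write $a_+=\max\{a,0\}$. Algorithm 1 defines the output distribution. Appendix C.1 samples from it exactly without generating all $N$ noise variables.

> **Algorithm 1: Select and shrink**
>
> **Input:** A graph $w\in\mathbb R^N_{\ge0}$, a privacy budget $\varepsilon$, and a public integer $0\le k\le N$.
>
> **Output:** A synthetic graph $\widehat G$.
>
> 1. Let $Y_e=w_e+Z_e$ for $e\in[N]$, with independent $Z_e\sim\mathrm{Lap}(1/\varepsilon)$.
> 2. Let $\widehat E$ consist of the $k$ pairs with the largest $Y_e$.
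> 3. Return $\widehat E$ in index order, with weights $\widehat w_e=(Y_e-t)_+$, where $t=2\ln n/\varepsilon$.

**Theorem 4.** *Algorithm 1 is $\varepsilon$-DP and returns exactly $k$ edges. It can be run in $O((m+k)\log n)$ time and $O(m+k)$ space in the worst case. If $k\ge m$, then for every $\beta\in(0,1)$ the following hold together with probability at least $1-\beta$:*

$$\mathrm{Eval}(G,\widehat G)\le\frac4\varepsilon\Big(m\ln n+\ln\frac2\beta\Big),\tag{2}$$

$$\|L_G-L_{\widehat G}\|_2\le\frac8\varepsilon\Big(d_{\max}\ln n+\ln\frac2\beta\Big),\tag{3}$$

*and, for all disjoint vertex sets $S,T$,*

$$|\Phi_G(S,T)-\Phi_{\widehat G}(S,T)|\le\frac4\varepsilon\Big(d_{\max}\min\{|S|,|T|\}\ln n+\ln\frac2\beta\Big).\tag{4}$$

*Proof of Theorem 3.* Take $k=m$. The claims on privacy, size, time and space are immediate, and (2) gives the bound on $\mathrm{Eval}$. The algorithm does not depend on $\beta$, so we may also apply (3) to the same output with $n^{-c}$ in place of $\beta$. This gives (1), without its second term. ∎

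Taking $\beta=\delta$ also recovers the error bounds for the filter in [LUZ24b, Theorems 10, 11 and 42].

**Remark 5** (Confidential $m$ and positive weights). If $m$ is not public, draw $Z_0\sim\mathrm{Lap}(1/\varepsilon)$ and use $k=\lfloor m+Z_0+\ln(1/\beta)/\varepsilon\rfloor$, clipped to $[0,N]$. The edge counts of neighboring graphs differ by at most one, so the whole algorithm is $2\varepsilon$-DP by composition. With probability $1-\beta$ we have $|Z_0|\le\ln(1/\beta)/\varepsilon$, and then $m\le k\le m+2\ln(1/\beta)/\varepsilon$. Thus this size bound and (2)–(4) hold together with probability at least $1-2\beta$.

If strictly positive output weights are required, add $1/(\varepsilon k)$ to each of them. This changes every error by at most $2/\varepsilon$.

### 3.2. $\widetilde O(k)$ time sampling using the exchange walk

The exponential mechanism of [LUZ24b] is the following distribution on $k$-subsets of $[N]$:

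$$\pi(S)\propto\exp\Big(-\varepsilon\sum_{e\notin S}w_e\Big)\propto\prod_{e\in S}\lambda_e,\qquad\lambda_e=\exp(\varepsilon w_e).$$

A step of the basis-exchange walk deletes a uniformly random element of $S$, leaving a set $A$. It then adds an element $e\notin A$ with probability proportional to $\lambda_e$.

**Theorem 6.** *Let $N\ge2$ and $1\le k\le N$ be any integers, and let $w\in\mathbb R^N_{\ge0}$ have at most $k$ nonzero entries. From any initial set, the walk after $\tau$ steps is within total variation distance $k(1-1/k)^\tau$ of $\pi$. A sample within distance $\eta\in(0,1)$ of $\pi$ can be drawn in $O(k\log(2k/\eta)\log N)$ time and $O(k)$ space.*

The choice $\eta=\delta/(1+\exp(2\varepsilon))$ gives the formal version of [LUZ24b, Lemma 1]. The proof is in Appendix D.

## 4. Conclusion and Limitations

A post-processing of the Laplace mechanism achieves the guarantees of the basis-exchange algorithm, with pure privacy and a smaller running time. It is slower than the filter of [LUZ24b] by a logarithmic factor. Like that paper, we assume exact real arithmetic; see [BV19, KLW25] for finite precision. We do not address the smaller cut errors that slower algorithms achieve on denser graphs [LUZ24a, LM26].

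## Appendix A. Technical background

The distribution $\mathrm{Lap}(1/\varepsilon)$ has density $\frac\varepsilon2\exp(-\varepsilon|z|)$. Its absolute value is exponential with rate $\varepsilon$.

Remark 5 uses adaptive composition [DMNS06]. Suppose one algorithm is $\varepsilon$-DP, and a second is $\varepsilon$-DP for each fixed output of the first. Then running both is $2\varepsilon$-DP.

Appendix D uses the coupling inequality: the total variation distance between the laws of jointly defined random sets $S,S'$ is at most $\Pr[S\ne S']$.

## Appendix B. Proof of Lemma 1

In the notation of Algorithm 1, define for every pair $e$

$$y_e=(Y_e-t)_+,\qquad x_e=(|Z_e|-t)_+,\qquad\text{and let}\quad X=\sum_{e\in[N]}x_e.$$

Thus $\widehat w$ equals $y$ on $\widehat E$ and vanishes elsewhere.

**Shrinking.** If $e\notin E$, then $|y_e-w_e|=y_e\le x_e$. If $e\in E$, then $|y_e-w_e|\le|Z_e|+t\le2t+x_e$, because the map $a\mapsto a_+$ is $1$-Lipschitz and fixes $w_e$.

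**Selecting.** The set $\widehat E$ holds $k$ largest entries of the nonnegative vector $y$, and $|E|\le k$. Hence

$$\|y-\widehat w\|_1=\sum_{e\notin\widehat E}y_e\le\sum_{e\notin E}y_e\le X.$$

By the triangle inequality, every $F\subseteq[N]$ satisfies

$$\sum_{e\in F}|w_e-\widehat w_e|\le2t\,|F\cap E|+2X.\tag{5}$$

**The tail of $X$.** The variable $|Z_e|$ exceeds $t$ with probability $n^{-2}$. Given that it does, $x_e$ is exponential with rate $\varepsilon$, so $\exp(\varepsilon x_e/2)$ has conditional mean $2$. By independence,

$$\mathbb E\exp(\varepsilon X/2)=(1+n^{-2})^N\le\exp(1/2)<2.$$

Markov's inequality gives $X\le\frac2\varepsilon\ln\frac2\beta$ with probability at least $1-\beta$. Substituting this and $t=2\ln n/\varepsilon$ into (5) proves the lemma. ∎

## Appendix C. Missing proofs in Section 3.1

We prove Theorem 4.

### C.1. Run time analysis of Algorithm 1

Draw $Z_e$ directly for $e\in E$. For $e\notin E$, set $Z_e=Z'_e$, where $Z'$ is a separate vector of $N$ independent $\mathrm{Lap}(1/\varepsilon)$ variables. Then $Z$ has the required distribution, and ties have probability zero.

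Let $R$ be the set of positions of the $r=\min\{N,m+k\}$ largest entries of $Z'$. We claim that $\widehat E\subseteq E\cup R$. This is trivial if $r=N$. Otherwise $R\setminus E$ contains at least $k$ pairs, and each has a larger $Y$-value than every pair outside $E\cup R$.

It therefore suffices to generate the $r$ largest entries of $Z'$. By symmetry, their positions form a uniformly random sequence of distinct indices, independent of their values.

- **Positions.** For $i=1,\dots,r$, swap cell $i$ of the array $(1,\dots,N)$ with a uniformly random cell among $i,\dots,N$, and read cell $i$. Store only the modified cells, in a balanced search tree.
- **Values** (as in [BS80]). The maximum of $j$ independent uniform variables on $(0,u)$ is distributed as $uU^{1/j}$, with $U$ uniform on $(0,1)$. Given the maximum, the others are independent and uniform below it. So with $u_0=1$ and fresh uniform variables $U_i$, the recursion $u_i=u_{i-1}U_i^{1/(N-i+1)}$ generates the $r$ largest of $N$ uniform variables. Apply to them the Laplace quantile function, which is $\ln(2u)/\varepsilon$ for $u\le\frac12$ and $-\ln(2-2u)/\varepsilon$ otherwise.

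Finally, sort $E\cup R$ by $Y$-value, keep the top $k$, and sort these by index. There are $O(m+k)$ items, each costing $O(\log n)$ time and $O(1)$ space.

### C.2. Analysis of the privacy guarantee

The density of $Y$ at $z$ is $(\varepsilon/2)^N\exp(-\varepsilon\|z-w\|_1)$. Replacing $w$ by a neighboring graph changes it by a factor of at most $\exp(\varepsilon)$. The output is a function of $Y$ and the public parameters, so it is $\varepsilon$-DP. This holds whether or not $k\ge m$.

### C.3. Analysis of the utility guarantee

Let $\Delta=w-\widehat w$, and assume the event of Lemma 1. Since $\mathrm{Eval}(G,\widehat G)\le\|\Delta\|_1$, the choice $F=[N]$ gives (2). The pairs between $S$ and $T$ include at most $d_{\max}\min\{|S|,|T|\}$ edges, which gives (4).

For a unit vector $z$, the inequality $(z_u-z_v)^2\le2z_u^2+2z_v^2$ yields

$$|z^\top(L_G-L_{\widehat G})z|\le2\sum_uz_u^2\sum_{v\ne u}|\Delta_{uv}|\le2\max_u\sum_{v\ne u}|\Delta_{uv}|.$$

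The pairs containing $u$ include at most $d_{\max}$ edges, so Lemma 1 gives (3). ∎

## Appendix D. Missing proofs in Section 3.2

We prove Theorem 6.

**Mixing.** Let $|A|=k-1$, and let $a,b\notin A$ be distinct. The probability flow under $\pi$ from $A\cup\{a\}$ to $A\cup\{b\}$ is proportional to

$$\frac{\lambda_a\lambda_b\prod_{e\in A}\lambda_e}{k\sum_{e\notin A}\lambda_e}.$$

This is symmetric in $a$ and $b$, so $\pi$ is stationary.

Consider two copies of the walk at $S$ and $S'$, and let $D=k-|S\cap S'|$. Couple one step as follows.

- **Deletion.** Fix a bijection $S\to S'$ that is the identity on $S\cap S'$. Delete a uniformly random element of $S$ and its image, leaving $A$ and $A'$. The intersection is unchanged with probability $D/k$, and otherwise loses one element.
- **Addition.** Draw a sequence of independent elements of $[N]$, with probabilities proportional to $\lambda$. Each copy adds the first term outside its own set, which has the correct distribution. Let $e$ be the first term outside $A\cap A'$. Each copy either contains $e$ already or adds it. So the intersection gains at least one element.

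Hence $D$ never increases, and it decreases with probability at least $D/k$. Its expectation is therefore multiplied by at most $1-1/k$ in each step. Starting the second copy from $\pi$ gives

$$\Pr[S_\tau\ne S'_\tau]\le\mathbb E D_\tau\le k(1-1/k)^\tau.$$

In particular, $\tau=\lceil k\ln(k/\eta)\rceil$ steps suffice.

**Run time.** Keep the current set $A$ in an array, for uniform deletion. Let $E$ be the support of $w$. The points of $E\cup A$ and the maximal intervals avoiding them partition $[N]$ into $O(k)$ blocks. Give a point of $A$ weight $0$, a point $e\in E\setminus A$ weight $\lambda_e$, and an interval its number of elements.

Store the blocks in a balanced search tree with subtree sums. To add an element, descend to a block chosen in proportion to its weight and pick a uniform element of it. This is correct because $\lambda_e=1$ outside $E$. Each deletion or addition changes $O(1)$ blocks, so a step takes $O(\log N)$ time and the space is $O(k)$. ∎

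## Appendix E. Optimality of the dependence on the failure probability

This appendix is not needed for the proofs above. It examines the reading of Theorem 3 in which (1) must hold with probability $1-\gamma$. We may assume $\gamma<1$.

Apply Theorem 4 with $\gamma$ in place of $\beta$. With probability at least $1-\gamma$, it gives both the required bound on $\mathrm{Eval}$ and

$$\|L_G-L_{\widehat G}\|_2\le\frac8\varepsilon\Big(d_{\max}\ln n+\ln\frac2\gamma\Big).\tag{6}$$

This implies (1) if $\gamma\ge n^{-O(d_{\max})}$. Since $\gamma\ge2\beta$, it also implies (1) if $\varepsilon\le1/n$. In general, the last term of (6) cannot be removed, by the usual group privacy argument.

**Proposition 7.** *Fix a nonempty edge set $E$, and let $\delta\le(1+\exp(\varepsilon))\gamma$. Suppose that an $(\varepsilon,\delta)$-DP algorithm has spectral error at most $\alpha$ with probability at least $1-\gamma$ on every graph with edge set $E$. Then*

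$$\varepsilon(\alpha+1)\ge\ln\frac{1-\exp(-\varepsilon)}{2\gamma}.$$

*Proof.* Take such a graph $G$, and obtain $G'$ by adding $s=\lfloor\alpha\rfloor+1$ to the weight of one edge. Then $\|L_G-L_{G'}\|_2=2s>2\alpha$. The event that the output has Laplacian within $\alpha$ of $L_G$ thus has probability at least $1-\gamma$ under $G$, and at most $\gamma$ under $G'$. Applying Definition 2 a total of $s$ times gives

$$1-\gamma\le\gamma\exp(s\varepsilon)+\delta\sum_{j=0}^{s-1}\exp(j\varepsilon).$$

By the assumption on $\delta$,

$$1\le2\gamma\sum_{j=0}^s\exp(j\varepsilon)\le\frac{2\gamma\exp(s\varepsilon)}{1-\exp(-\varepsilon)}.$$

The claim follows since $s\le\alpha+1$. ∎

For example, take $\varepsilon=d_{\max}=1$ and $\beta=\delta=\exp(-\sqrt n)$. Every algorithm then has $\alpha\ge\sqrt n-O(1)$, while the right side of (1) is $O(\log n)$. So (1) cannot hold with probability $1-\gamma$ for all parameters.

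For $1/n\le\varepsilon\le\ln n$, Proposition 7 gives $\ln(2/\gamma)\le\varepsilon\alpha+\ln(8n^2)$. The bound (6) is then at most $8\alpha+O(d_{\max}\log n/\varepsilon)$. Thus for every $\varepsilon\le\ln n$, Algorithm 1 satisfies (1) with probability $1-\gamma$ whenever any $(\varepsilon,\delta)$-DP algorithm does.

For larger $\varepsilon$, the same comparison holds against the algorithm of [LUZ24b]. That algorithm either drops an edge, or adds Laplace noise of scale at least $1/\varepsilon$ and clips at zero. On an edge of weight greater than $\alpha$, it therefore errs by more than $\alpha$ with probability at least $\exp(-\varepsilon\alpha)$. The spectral norm is at least the absolute value of each entry, so that algorithm also needs $\alpha\ge\ln(1/\gamma)/\varepsilon$.
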